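# Regional activity statistics confine the epidemic threshold of a multiscale network model to an explicit, optimal interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuronal activity modulates the spread of pathology, but imaging reports activity only by region. Alexandersen et al. recently expanded the mean-field epidemic threshold and dominant eigenmode of a multiscale network to second order in the activity coupling $\delta$, using regional means and variances. Here we determine how far such approximations can be improved. We work in their setting of symmetric equitable networks in which each region's activity deviation is a localized internal eigenmode, and we take its eigenvalue to be positive. For every $\delta>0$, we find the exact closure of the set of thresholds and regional eigenmodes compatible with the regional data. The variances enter this set through a single inequality, and the lowest possible threshold does not depend on them. When regions interact only through their means, we obtain a smaller exact set, whose extremal activity pattern switches from two levels to three. For weak coupling and an internal spectral gap of at least $\gamma$, the optimal worst-case error in the threshold has order $\delta^3+\delta^4/(\delta^2+\gamma)$, and the published formula attains this order. Regional third moments remove the $\delta^3$ term. Complete activity histograms and the neuron-level connectome together give no further gain in order.

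## 1 Introduction

Network models describe neurodegeneration as a spreading process on the connectome [1], and experiments indicate that neuronal activity enhances the propagation of tau [2]. Activity differs from neuron to neuron, whereas a scan returns one number per region. A regional prediction therefore assumes that the unseen arrangement of activity can be summarized.

Alexandersen et al. [3] made this assumption precise. In their susceptible–infected–susceptible model, a node with activity $a_i$ transmits with gain $1+\delta a_i$. They supposed that the activity deviations in each region form a localized eigenmode of the network. Hidden activity then affects the threshold and the regional eigenmode, to second order in $\delta$, through the regional variances.

This expansion describes one fixed network as $\delta\to0$. In an application, $\delta$ is fixed and the network is unknown. Existing inequalities do not settle what can be predicted in that case. They use the Perron weights of a known matrix [4], a bound on all subdominant eigenvalues [5,6], or row and column sums [7].

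Here we solve this problem for positive internal eigenvalues. We first determine, at every coupling strength, all thresholds and regional eigenmodes that the data allow. We then ask what richer measurements would add. At weak coupling, we prove matching upper and lower bounds on the error of an arbitrary predictor, including one that knows every connection weight.

## 2 Results

We present the results in four parts. Sec. 2.1 reduces the fine-scale problem to one unknown number per region. Secs. 2.2 and 2.3 give the exact range of these numbers under the two structural hypotheses considered in [3]. Sec. 2.4 gives the optimal prediction error. All proofs are in Sec. 4.

### 2.1 An exact regional description of the threshold and dominant eigenmode

Consider $B\ge2$ regions with $M$ nodes each, where $M$ is arbitrary. The matrix $W$ is symmetric, nonnegative and irreducible. It is also equitable: its blocks satisfy $W_{bc}\mathbf 1=Q_{bc}\mathbf 1$. The quotient matrix $Q$ has leading eigenvalue $\lambda_0$, unit Perron vector $q$, and diagonal entries $w_b=Q_{bb}$.

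For activities $a_i\in[0,1]$ and coupling $\delta>0$, set $A=\operatorname{diag}(\mathbf 1+\delta a)$. The mean-field threshold of [3] is
$$\beta_c=\zeta/\lambda,\qquad \lambda=\rho(WA),$$
where $\zeta$ is the clearance rate. The dominant eigenmode is the right Perron vector $r$ of $WA$. The case $-1<\delta<0$ reduces to this one by replacing $a$ with $\mathbf 1-a$ and rescaling.

Write $\langle\cdot\rangle_b$ for the average over region $b$, and $J$ for the averaging matrix of the appropriate size. Let $u_b=\langle a\rangle_b$, let $\theta=a-u_b$ on region $b$, and let $v_b=\langle\theta^2\rangle_b$. We consider two classes of pairs $(W,a)$.

- A network is **localized** if the restriction $\theta_b$ of $\theta$ to each region satisfies $W_{bb}\theta_b=\mu_b\theta_b$ and $W_{cb}\theta_b=0$ for $c\ne b$. This is the hypothesis of [3].
- A localized network is **block-mean** if also $W_{bc}=Q_{bc}J$ for $b\neq c$. This is the example offered in [3].

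The **data** are $(Q,u,v,\mu)$. Throughout, we assume
$$0<v_b<u_b(1-u_b),\qquad 0<\mu_b<w_b .$$
Put $m_b=1+\delta u_b$ and $\chi_b=\mu_b/(\lambda_0-\mu_b)$. Define
$$\Lambda(z)=\rho\big(Q\operatorname{diag}(m+\delta z)\big),\qquad z\in[0,\infty)^B .$$
The approximation of [3], which we call $\lambda^{(2)}$, is the second-order Taylor polynomial in $\delta$ of $\Lambda(\delta\,\chi\odot v)$.

Let $\bar r_b=\langle r\rangle_b$ be the regional eigenmode. Define the **shift** $z_b=\langle\theta r\rangle_b/\bar r_b$. It is the amount by which the activity seen by incipient pathology exceeds the regional mean.

**Lemma 1.** *In a localized network, $\lambda=\Lambda(z)$ and $\bar r$ is the Perron vector of $Q\operatorname{diag}(m+\delta z)$. Moreover $\lambda>w_bm_b$, $z_b>0$, and*
$$(\lambda-\mu_bm_b)\,z_b=\delta\mu_b\,\langle\theta^2r\rangle_b/\bar r_b. \tag{1}$$

The shift thus determines both the threshold and the regional eigenmode. Eq. (1) shows that the relevant second moment is weighted by the pathology, whereas $v_b$ is unweighted.

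To describe the possible shifts, define for $\lambda\ge\Lambda(0)$
$$Z_b(\lambda;v,\tau)=\frac{\delta\mu_b v}{\lambda-\mu_b(1+\delta\tau)},$$
with the value $+\infty$ if the denominator is not positive. Set
$$\tau_b^+(\lambda)=1-u_b+\big[u_b(1-u_b)-v_b\big]\max\Big\{\frac1{1-u_b},\ \frac{\delta w_b}{\lambda-w_bm_b}\Big\}.$$
The three boundary functions are
$$\begin{aligned}
z_b^-(\lambda)&=Z_b(\lambda;\,v_b,\,v_b/u_b),\\
z_b^+(\lambda)&=Z_b(\lambda;\,v_b,\,\tau_b^+(\lambda)),\\
z_b^*(\lambda)&=Z_b(\lambda;\,u_b(1-u_b),\,1-u_b).
\end{aligned}$$
Each is continuous and nonincreasing, with values in $(0,\infty]$. The function $\Lambda$ is strictly increasing and unbounded in each coordinate. Hence each of the scalar equations
$$\lambda^-=\Lambda(z^-(\lambda^-)),\qquad \lambda^+=\Lambda(z^+(\lambda^+)),\qquad \lambda^*=\Lambda(z^*(\lambda^*))$$
has a unique solution. Inequalities between vectors are coordinatewise.

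### 2.2 The exact range under block-mean coupling

**Theorem 1.** *For every $\delta>0$, the closure of the set of shifts of block-mean networks with the given data is*
$$\big\{z\in[0,\infty)^B:\ z^-(\Lambda(z))\le z\le z^+(\Lambda(z))\big\}.$$
*The closure of the set of leading eigenvalues is $[\lambda^-,\lambda^+]$. As $\delta\to0$,*
$$\lambda^+-\lambda^-=\delta^3\lambda_0\sum_b q_b^2\chi_b^2\,v_b\Big(1-\frac{v_b}{u_b(1-u_b)}\Big)+O(\delta^4). \tag{2}$$

The lower boundary comes from two activity levels, one of which is $0$. The upper boundary has two regimes.

- If $\lambda\ge w_b(1+\delta)$, it comes from two levels, one of which is $1$.
- If $\lambda<w_b(1+\delta)$, a fully active copy of the region could sustain spreading by itself. The extremal pattern then has the three levels $0$, $u_b$ and $1$. All of the variance sits in one subpopulation, and every two-level pattern gives a smaller shift.

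### 2.3 Under localization alone, the variances enter through one number

**Theorem 2.** *For every $\delta>0$, the closure of the set of shifts of localized networks with the given data is*
$$\mathcal Z=\big\{z\in[0,\infty)^B:\ z\le z^*(\Lambda(z)),\ \ \Lambda(z)\ge\lambda^-\big\}.$$
*The closure of the set of leading eigenvalues is $[\lambda^-,\lambda^*]$. As $\delta\to0$,*
$$\lambda^*-\lambda^-=\delta^2\lambda_0\sum_b q_b^2\chi_b\big[u_b(1-u_b)-v_b\big]+O(\delta^3). \tag{3}$$

The $B$ variances appear in $\mathcal Z$ only through $\lambda^-$. In particular, the lowest possible threshold $\zeta/\lambda^*$ is the same however small the positive variances are.

The spatial prediction is equally undetermined. Take any $\tilde v$ with
$$0<\tilde v_b<u_b(1-u_b),\qquad \sum_bq_b^2\chi_b\tilde v_b>\sum_bq_b^2\chi_bv_b .$$
Then $\delta\,\chi\odot\tilde v\in\mathcal Z$ for all small $\delta$. A network with variance map $v$ can therefore display the second-order eigenmode correction that [3] assigns to $\tilde v$.

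**An example.** Take two regions with $w_b=0.9$, $Q_{12}=0.1$, $\mu_b=0.8$, $u_b=0.1$ and $v_b=0.005$. At $\delta=1$, the expansion gives $\lambda^{(2)}=1.12$. To two decimals, the exact range is $[1.11,\,1.62]$ for block-mean networks and $[1.11,\,1.65]$ for localized networks.

### 2.4 The internal spectral gap sets the optimal prediction error

The networks that fill out $\mathcal Z$ contain weakly coupled subnetworks. We now quantify what is gained by excluding these. Define the **internal gap** as $\lambda_0$ minus the largest eigenvalue of $W$ on vectors with zero mean in every region. Block-mean networks have internal gap at least
$$\gamma_0=\lambda_0-\max_bw_b>0 .$$

A predictor is an arbitrary function of $\delta$ and of the information it is given. Its error is the supremum of $|\text{prediction}-\lambda|$ over localized networks with the given data and internal gap at least $\gamma$.

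**Theorem 3.** *Fix the data. There is $\delta_0>0$ such that the following hold for all $0<\delta\le\delta_0$ and $0<\gamma\le\gamma_0$, with constants depending only on the data.*

*(a) Given the data and the entire matrix $W$, the optimal error is*
$$\Theta\Big(\delta^3+\frac{\delta^4}{\delta^2+\gamma}\Big).$$
*This order is attained by $\lambda^{(2)}$.*

*(b) Given also the complete activity histogram of every region, the optimal error is*
$$\Theta\Big(\frac{\delta^4}{\delta^2+\gamma}\Big).$$
*This order is attained using only the data and the third moments $s_b=\langle\theta^3\rangle_b$. The predictor is the solution of $\hat\lambda=\Lambda(\hat z(\hat\lambda))$, where $\hat z_b(\lambda)=Z_b(\lambda;v_b,u_b+s_b/v_b)$.*

*Over block-mean networks, the optimal errors in (a) and (b) are $\Theta(\delta^3)$ and $\Theta(\delta^4)$.*

The same orders hold for $\beta_c$, since $\lambda$ is bounded above and below.

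## 3 Discussion

### 3.1 When regional variance is informative

The expansion of [3] is correct for each fixed network, and Theorem 3 identifies where it holds uniformly. Its remainder is uniformly $O(\delta^3)$ exactly when $\gamma\gtrsim\delta$. When $\gamma\lesssim\delta^2$, every predictor makes a worst-case error of the same order as the variance correction. Under block-mean coupling, the expansion can be improved by exactly one order, and this requires information beyond the variance.

Our lower bounds compare two activity patterns on the same network. They therefore cannot be removed by better structural imaging. What is missing is the position of the active neurons within the wiring.

### 3.2 Relation to earlier bounds

Friedland and Karlin [4] bounded the spectral radius of a diagonally scaled nonnegative matrix. León and Perron [5] showed that a two-state chain maximizes the tilted Perron root of a reversible chain, given the mean of the observable and a nonnegative bound on the second eigenvalue. Jiang, Sun and Fan [6] gave variance-dependent bounds under a spectral gap. We borrow from [5] the kernel $\mu I+(w-\mu)J$ and the idea of semidefinite comparison.

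In our problem, $\mu_b$ is a single eigenvalue and does not bound the others. The eigenvector hypothesis is Stein's linear regression condition for an exchangeable pair [8]. The classical two-point extremizers of moment theory [9] account for the lower boundary and for one regime of the upper boundary, but not for the other regime.

Bizzotto, Ball and Britton [7] bounded reproduction numbers from row or column sums, and also used nearly reducible matrices to prove sharpness. Alexandersen and Bassett [10] extended the model of [3] to nonlinear feedback, which leaves the formula $\zeta/\rho(WA)$ unchanged.

### 3.3 Methodological considerations

Our results concern the mean-field threshold, and they are worst-case statements. We do not claim that brains resemble the extremal networks. We have not treated $\mu_b<0$, where nonnegativity of the weights restricts our constructions.

The case $\mu_b=0$ is immediate, because the derivation of Eq. (1) then gives $z_b=0$. This case is forced when $Q_{bb}=0$. The empirical connectome in [3] has zero diagonal. Interpreting the variance term fitted there through localized modes therefore requires within-region connectivity that this matrix does not record.

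### 3.4 Conclusion

For positive internal eigenvalues, regional data confine the threshold to an interval that can be computed from $B\times B$ matrices and cannot be narrowed. At weak coupling, statistics beyond the third moment do not reduce the order of the worst-case error.

## 4 Methods

### 4.1 Preliminaries

Write $g=\mathbf 1+\delta a$ and $(f,f')=\sum_b\langle ff'\rangle_b$, with norm $\|\cdot\|$. Products of vectors are entrywise. We identify a vector in $\mathbb R^B$ with the corresponding block-constant vector. Since $WA$ is similar to $A^{1/2}WA^{1/2}$,
$$\lambda=\max_{f\ne0}\frac{(f,Wf)}{(f,A^{-1}f)}, \tag{4}$$
and the maximum is attained at $f=Ar$.

Splitting every node into equal copies, by passing to $W\otimes J$, preserves the data, $\lambda$ and $z$. Our examples use self-loops, but these can be removed. Split each node in two, tensor the diagonal blocks with the $2\times2$ swap matrix, and tensor the other blocks with $J$. The new eigenvalues are at most $\max_bw_b$, so any gap bound $\gamma\le\gamma_0$ is preserved.

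**Proof of Lemma 1.** Averaging $\lambda r=W(gr)$ over regions gives $\lambda\bar r=Q\operatorname{diag}(m+\delta z)\bar r$, with $\bar r>0$. Pairing the same equation with $\theta_b$ gives $\lambda\langle\theta r\rangle_b=\mu_b\langle\theta gr\rangle_b$, which is Eq. (1). In Eq. (4), take $f=g$ on region $b$ and $f=0$ elsewhere. This gives $\lambda\ge w_bm_b+\delta^2\mu_bv_b/m_b>w_bm_b$. Eq. (1) now gives $z_b>0$. ∎

We use two elementary inequalities. First, $a^2\le a$ gives
$$\theta^2\le u_b(1-u_b)+(1-2u_b)\theta. \tag{5}$$
Second, let $Y\ge\ell>0$ have mean $\bar Y$ and variance $\sigma^2>0$, and put $\ell'=\bar Y+\sigma^2/(\bar Y-\ell)$. Then
$$\bar Y\langle 1/Y\rangle-1\le\frac{\sigma^2}{\ell\ell'}, \tag{6}$$
with equality if $Y$ takes only the values $\ell$ and $\ell'$. This classical bound follows by expanding $\langle(Y-\ell)(Y-\ell')^2/Y\rangle\ge0$ and using $\langle(Y-\ell)(Y-\ell')\rangle=0$.

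### 4.2 Bounds for block-mean networks

Fix a region and drop its index. Put $V=W_{bb}$, $G=\operatorname{diag}(g)$ and $L=\lambda-wm>0$. Normalize $\langle r\rangle=1$. The input from the other regions is constant, so
$$\lambda r=V(gr)+h\mathbf 1,\qquad h=L-w\delta z, \tag{7}$$
where the value of $h$ follows by averaging. Since $z>0$, there is a unique $\tau$ with $z=Z(\lambda;v,\tau)$. We must show that $v/u\le\tau\le\tau^+(\lambda)$.

**Reformulation.** The matrix $VG$ is a proper principal submatrix of the irreducible matrix $WA$, so $\rho(VG)<\lambda$. Hence $H=\lambda G^{-1}-V$ is positive definite. Let $\Pi$ be the orthogonal projection onto $\theta$, and set
$$S=\langle\theta H^{-1}\theta\rangle,\qquad \nu=\mu+v/S,\qquad V'=V+(\nu-\mu)\Pi .$$
By Cauchy–Schwarz, $\lambda G^{-1}-V'$ is positive semidefinite, and $H^{-1}\theta$ lies in its kernel. Thus $\nu$ is the value to which $\mu$ must be raised to make the isolated region critical.

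We have $Hg=L\mathbf 1-\delta\mu\theta$ and $H(gr)=h\mathbf 1$. Therefore $gr=(h/L)(g+\delta\mu H^{-1}\theta)$. Pairing with $\theta$ gives
$$\frac{\lambda z}{\mu}=\frac hL\,\delta(v+\mu S)=\frac{L-w\delta z}{L}\cdot\frac{\delta v\nu}{\nu-\mu}.$$
Solving for $\delta\mu v/z$, we obtain
$$1+\delta\tau=\frac\lambda\nu-\frac{\delta^2wv}{L}. \tag{8}$$

**Lower bound.** Put $\iota=\langle1/g\rangle$ and $\kappa=m\iota-1>0$. Testing $\lambda G^{-1}-V'\succeq0$ on $g-t\mathbf 1$ gives
$$\nu\delta^2v\le mL-2tL+t^2(\lambda\iota-w).$$
Here $\lambda\iota-w=L\iota+w\kappa>0$. Minimizing over $t$ gives $\nu\delta^2v\le L\lambda\kappa/(L\iota+w\kappa)$. By Eq. (8),
$$1+\delta\tau\ge\frac{\delta^2v\,\iota}{\kappa}=\frac{\delta^2v}{m}\Big(1+\frac1\kappa\Big).$$
Eq. (6) with $Y=g$ and $\ell=1$ gives $\kappa\le\delta^2v/(m+\delta v/u)$. Substitution yields $\tau\ge v/u$.

**Upper bound when $\lambda>w(1+\delta)$.** Let $Y=\lambda-wg$, which is at least $\ell=\lambda-w(1+\delta)>0$. Since $V\preceq wI$ and $V\theta=\mu\theta$, we have $V'\preceq wI+(\nu-w)\Pi$. For the kernel vector $\phi=H^{-1}\theta$, this gives
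$$0<\langle\phi^2Y/g\rangle\le(\nu-w)\langle\theta\phi\rangle^2/v .$$
By Cauchy–Schwarz, $v\le(\nu-w)\langle\theta^2g/Y\rangle$. Put $T=\langle\theta^2/Y\rangle$, so that $\langle\theta^2g/Y\rangle=(\lambda T-v)/w$. Rearranging gives
$$\lambda/\nu\le(\lambda-v/T)/w .$$

The variable $Y=L-w\delta\theta$ has mean $L$, and $T=L(L\langle1/Y\rangle-1)/(w\delta)^2$. Apply Eq. (6), with $\ell'=L+w\delta v/(1-u)$, to get
$$\frac vT\ge\frac{\ell\ell'}{L}=\ell+\frac{w\delta v}{1-u}-\frac{w^2\delta^2v}{L}.$$
Eq. (8) now gives $\tau\le1-v/(1-u)$, which equals $\tau^+$ in this regime.

**Upper bound when $\lambda\le w(1+\delta)$.** Now $L\le w\delta(1-u)$. By Eq. (8), the claim $\tau\le\tau^+$ is equivalent to
$$\frac\lambda\nu\le1+\delta(1-u)+\frac{\delta^2wu(1-u)}{L}. \tag{9}$$
The right side is at least $1+\delta$, so Eq. (9) holds if $\nu>w$.

Suppose that $\nu\le w$. The matrix $V'$ may have negative entries, so we dominate it by a nonnegative matrix. Put
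$$\eta=\frac{\nu-\mu}{w-\mu}\in(0,1],\qquad V''=(1-\eta)V+\eta wI .$$
Then $V''$ is nonnegative, $V''\mathbf 1=w\mathbf 1$ and $V''\theta=\nu\theta$. Also $V''\succeq V'$, because $wI-V\succeq(w-\mu)\Pi$. Hence $\lambda''=\rho(V''G)\ge\lambda$.

Let $r''\ge0$ be an eigenvector of $V''G$ for $\lambda''$, with mean one, and put $z''=\langle\theta r''\rangle$. Averaging its equation gives $\lambda''=w(m+\delta z'')$, so $z''\ge L/(w\delta)$. Pairing its equation with $\theta$ and using Eq. (5) gives
$$\lambda''z''\le\nu\big[(1+\delta(1-u))z''+\delta u(1-u)\big].$$
Dividing by $\nu z''$ proves Eq. (9).

### 4.3 Extremal networks and proof of Theorem 1

Sec. 4.2 shows that every shift lies in the closed set of Theorem 1. Conversely, let $z$ belong to that set, and put $\lambda=\Lambda(z)$. In each region, $z=Z(\lambda;v,\tau)$ for some $\tau\in[v/u,\tau^+]$. Irreducibility of $Q$ gives $h=L-w\delta z>0$.

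**Construction.** Choose $0<x\le u$ and $0<y\le1-u$ with $xy\ge v$. Divide the region into two cells with no edges between them.

- The first cell holds a fraction $p=v/(xy)$ of the nodes and has wiring $\mu I+(w-\mu)J$. Its activity is $u-x$ on a fraction $y/(x+y)$ of the cell and $u+y$ on the rest.
- The second cell, absent if $p=1$, has wiring $wJ$ and constant activity $u$.

The region has the prescribed data. For now we allow real fractions, reading averages as weighted averages.

Choose $x$ and $y$ so that
$$\tau=u+y-x+\delta w(xy-v)/L. \tag{10}$$
To see that this is possible, first keep $xy=v$ and decrease $x$ from $u$ to $v/(1-u)$. The right side moves from $v/u$ to $1-v/(1-u)$. Next keep $y=1-u$ and increase $x$ back to $u$. The right side ends at $1-u+\delta w[u(1-u)-v]/L$. The larger of these last two values is $\tau^+$, so the path covers $[v/u,\tau^+]$.

**The eigenvector.** Put $k=z/v$ and $\alpha=1+w\delta k(xy-v)/L$. Set $r=\alpha+k\theta$ on the first cell and $r=h/L$ on the second. Then $\langle r\rangle=1$ and $\langle\theta r\rangle=z$.

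Eq. (7) clearly holds on the second cell. On the first, $\theta^2=xy+(y-x)\theta$, so Eq. (7) amounts to
$$\lambda\alpha=w(m\alpha+\delta kxy)+h,\qquad \lambda k=\mu\big[\delta\alpha+k(m+\delta(y-x))\big].$$
These follow from the definition of $\alpha$ and from Eq. (10).

The vector $r$ is positive at the upper activity level, because $\alpha,k>0$. At the lower level, $\mu g<\lambda$ and
$$(\lambda-\mu g)r=(w-\mu)(m\alpha+\delta kxy)+h>0,$$
so it is positive there too.

Join the regions by the blocks $Q_{bc}J$. Multiply the vector in region $b$ by $\bar r_b$, where $\bar r$ is the Perron vector of $Q\operatorname{diag}(m+\delta z)$. The input to region $b$ is then $h_b\bar r_b$. We have constructed a positive eigenvector, which must be the Perron vector, and its shift is $z$.

**Finite networks.** The eigenproblem reduces to an irreducible matrix of order at most $3B$ whose entries are continuous in $(x,y,p)$. Because $v<u(1-u)$, we can perturb these parameters so that $p$ and $x/y$ are rational, while preserving $pxy=v$ and the constraints. This gives finite networks with exactly the prescribed data and with shifts converging to $z$.

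For comparison, any two-level pattern has $\tau=u+y-x\le1-v/(1-u)$, by Eq. (1). This is strictly below $\tau^+$ when $\lambda<w(1+\delta)$.

**The interval.** A value $\lambda$ arises from the set in Theorem 1 exactly when $\Lambda(z^-(\lambda))\le\lambda\le\Lambda(z^+(\lambda))$, by continuity and monotonicity of $\Lambda$. This condition is equivalent to $\lambda^-\le\lambda\le\lambda^+$.

For small $\delta$ we have $\tau_b^+-v_b/u_b=1-v_b/[u_b(1-u_b)]$, and
$$\frac{\partial\Lambda}{\partial z_b}=\delta\lambda_0q_b^2+O(\delta^2),\qquad \frac{\partial Z_b}{\partial\tau}=\delta^2\chi_b^2v_b+O(\delta^3),\qquad \frac{\partial Z_b}{\partial\lambda}=O(\delta).$$
Subtracting the equations for $\lambda^+$ and $\lambda^-$ gives Eq. (2). ∎

### 4.4 Proof of Theorem 2

**Necessity.** Eqs. (1) and (5) give $z\le z^*(\lambda)$.

To prove $\lambda\ge\lambda^-$, consider the weighted network of Sec. 4.3 for the shift $z^-(\lambda^-)$, with $x=u_b$ and $y=v_b/u_b$. Each region has two activity levels, so the maximizer in Eq. (4) has the form $f=\alpha_b+\alpha_b'g$ on region $b$. Use the same formula as a test vector on an arbitrary localized network. The numerator $(f,Wf)$ depends only on the data, so it is unchanged. The denominator is
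$$\sum_b\big(\alpha_b^2\langle1/g\rangle_b+2\alpha_b\alpha_b'+\alpha_b'^2m_b\big),$$
which is no larger than before, by Eq. (6) and its equality case. Hence $\lambda\ge\lambda^-$.

**Sufficiency at strict points.** Suppose that $\lambda=\Lambda(z)>\lambda^-$ and $0<z<z^*(\lambda)$. As $v'$ runs from $0$ to $u_b(1-u_b)$, the value $Z_b(\lambda;v',v'/u_b)$ runs continuously from $0$ to $z_b^*(\lambda)$. Choose $v_b'$ so that it equals $z_b$. Theorem 1, applied with variances $v'$, gives a block-mean network whose shift is as close to $z$ as we wish.

For a small rational $\epsilon>0$, put $v''=(v-\epsilon v')/(1-\epsilon)$. The value $\lambda^-$ is continuous in the variances. Theorem 1 therefore gives a second block-mean network, with variances $v''$, whose leading eigenvalue is smaller than that of the first.

Split nodes so that the two networks have sizes in the ratio $\epsilon:(1-\epsilon)$, and take their disjoint union region by region. The union has the prescribed data and satisfies the localization equations. Its leading eigenvalue is simple, and the eigenvector is supported on the first network.

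Finally, replace each off-diagonal block $W_{bc}$ by $(1-t)W_{bc}+tQ_{bc}J$. For $t>0$, this network is irreducible and localized, with the same data. As $t\to0$, its shift converges to that of the first network.

**Strict points are dense in $\mathcal Z$.** If $z\in\mathcal Z$ and $\Lambda(z)>\lambda^-$, shrink $z$ slightly and then add a much smaller positive vector. The result is a strict point.

If $\Lambda(z)=\lambda^-$, some coordinate satisfies $z_c\le z_c^-(\lambda^-)<z_c^*(\lambda^-)$. Raise that coordinate slightly to obtain $z'$. The equation $\ell=\Lambda(\min\{z',z^*(\ell)\})$ has a root in $(\lambda^-,\Lambda(z')]$. The vector $\min\{z',z^*(\ell)\}$ lies in $\mathcal Z$, falls under the previous case, and tends to $z$ as $z'\to z$.

The interval $[\lambda^-,\lambda^*]$ follows as in Sec. 4.3. Eq. (3) follows from $z_b^-=\delta\chi_bv_b+O(\delta^2)$ and $z_b^*=\delta\chi_bu_b(1-u_b)+O(\delta^2)$. ∎

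### 4.5 Upper bounds in Theorem 3

In the remaining sections, $\delta$ is small, and $c,C>0$ denote constants that depend only on the data.

Normalize $\|\bar r\|=1$. Lemma 1 and Theorem 2 give $\bar r=q+O(\delta)$ and $0<z_b\le C\delta$. Let $E$ be the span of the block-constant vectors and the vectors $\theta_b$. Both $E$ and $E^\perp$ are invariant under $W$. Decompose
$$r=\bar r_b(1+z_b\theta/v_b)+\psi\ \text{ on region } b,\qquad \psi\in E^\perp .$$
Eq. (1) becomes
$$z_b=\hat z_b(\lambda)\,(1+\xi_b/v_b),\qquad \xi_b=\langle\theta^2\psi\rangle_b/\bar r_b .$$
We have $|\xi_b|\le C\|\psi\|$. We also have $|\xi_b|\le3$, because $\xi_b=\langle\theta^2r\rangle_b/\bar r_b-v_b-z_bs_b/v_b$. The function $\Lambda$ is $C\delta$-Lipschitz, and $\ell-\Lambda(\hat z(\ell))$ increases with slope at least one. Therefore
$$|\lambda-\hat\lambda|\le C\delta^2\min\{1,\|\psi\|\}. \tag{11}$$

It remains to bound $\psi$. Put $\mathcal E=(\psi,(\lambda_0-W)\psi)$, so that $\mathcal E\ge\gamma\|\psi\|^2$. Pair $\lambda r=Wr+\delta W(ar)$ with $\psi$. Since $a\bar r\in E$,
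$$\mathcal E+(\lambda-\lambda_0)\|\psi\|^2\le C\delta^2\|\psi\|+\delta(W\psi,a\psi). \tag{12}$$
Let $\bar a=\sum_bq_b^2u_b$. Then $\lambda\ge\Lambda(0)\ge\lambda_0(1+\delta\bar a)-C\delta^2$.

We claim that
$$(W\psi,a\psi)\le\lambda_0\bar a\|\psi\|^2+C\sqrt{\mathcal E}\,\|\psi\|. \tag{13}$$
Because $\|(\lambda_0-W)\psi\|^2\le2\lambda_0\mathcal E$, it is enough to bound $(\psi,(a-\bar a)\psi)$ by $C\sqrt{\mathcal E}\|\psi\|$.

The vector $(a-\bar a)q$ lies in $E$ and is orthogonal to $q$. It therefore equals $(\lambda_0-W)(q\varphi)$ for some $q\varphi\in E$. The action of $W$ on $E$ is fixed by the data and $|\theta|\le1$, so we may take $\|\varphi\|_\infty\le C$. We use the standard ground-state identity
$$(qF,(\lambda_0-W)qF')=\frac1{2M}\sum_{i,j}W_{ij}q_iq_j(F_i-F_j)(F_i'-F_j').$$
With $F=\psi/q$, it gives
$$(\psi,(a-\bar a)\psi)=\frac1{2M}\sum_{i,j}W_{ij}q_iq_j(F_i-F_j)(F_i+F_j)(\varphi_i-\varphi_j).$$
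By Cauchy–Schwarz, this is at most $2\|\varphi\|_\infty\sqrt{2\lambda_0\mathcal E}\,\|\psi\|$. This proves Eq. (13).

Insert Eq. (13) into Eq. (12). The terms $\delta\lambda_0\bar a\|\psi\|^2$ cancel. Using $C\delta\sqrt{\mathcal E}\|\psi\|\le\mathcal E/2+C^2\delta^2\|\psi\|^2/2$, we obtain
$$\gamma\|\psi\|^2\le\mathcal E\le C_1\delta^2\big(\|\psi\|+\|\psi\|^2\big).$$
If $\gamma\ge2C_1\delta^2$, then $\|\psi\|\le2C_1\delta^2/\gamma$. In all cases, $\min\{1,\|\psi\|\}\le C\delta^2/(\delta^2+\gamma)$, and Eq. (11) proves the upper bound in (b).

Since $\hat z=\delta\,\chi\odot v+O(\delta^2)$, we have $\hat\lambda=\lambda^{(2)}+O(\delta^3)$. This proves the upper bound in (a).

### 4.6 Lower bounds in Theorem 3

A predictor that receives the same information from two networks errs by at least half the difference of their leading eigenvalues on one of them. We construct two such pairs, and then arrange for each pair to share its matrix.

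**The $\delta^3$ term.** By Eq. (2), there are two block-mean networks with the given data whose leading eigenvalues differ by at least $c\delta^3$.

**The gap-dependent term.** In each region, fix a finite centered pattern $\theta^0$ with variance $v_b$ and values strictly between $-u_b$ and $1-u_b$. Form two layers of equal size, labelled by $\sigma=\pm1$, with activities $u_b+\sqrt{1+\sigma\epsilon}\,\theta^0$. Here $\epsilon>0$ is a small constant fixed by the data. The region has mean $u_b$ and variance $v_b$.

Let $\Sigma=\sigma\sigma^\top/M$, so that $J+\Sigma$ averages within layers. Put $t=\gamma/\gamma_0\in(0,1]$. For $c\ne b$, define
$$\begin{aligned}
W^0_{bb}&=\mu_bI+(w_b-\mu_b)J, & W^0_{bc}&=Q_{bc}J,\\
W^1_{bb}&=\mu_bI+(w_b-\mu_b)(J+\Sigma), & W^1_{bc}&=Q_{bc}\big(J+(1-t)\Sigma\big).
\end{aligned}$$
Both networks are localized, with the same data and the same activity. Denote their leading eigenvalues by $\lambda_{(0)}$ and $\lambda_{(1)}$.

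On the layer contrasts, $W^1$ acts as $(1-t)Q+t\operatorname{diag}(w)$, whose largest eigenvalue is at most $\lambda_0-t\gamma_0$. Its other internal eigenvalues are the $\mu_b$. Its internal gap is therefore at least $\gamma$.

Let $f$ be the positive unit maximizer in Eq. (4) for $W^0$. The eigenvalue equation gives $f=c_b\,g/(\lambda_{(0)}-\mu_bg)$ on region $b$, with $c\le c_b\le C$. As a function of $g$, this has second derivative at least $c$ and bounded third derivative. The two layers have equal means, and their activity variances differ by $2\epsilon v_b$. Hence
$$d_b:=\langle\sigma f\rangle_b\ge c\delta^2 .$$

Let $Q'$ be the off-diagonal part of $Q$. Put $K=\operatorname{diag}(w-\mu)+(1-t)Q'$ and $D=W^1-\lambda_{(0)}A^{-1}$. Then $W^1-W^0=K\otimes\Sigma$, so $Df=(Kd)_b\,\sigma$ on region $b$. The matrix $K$ is entrywise nonnegative, with diagonal entries $w_b-\mu_b>0$. Therefore
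$$(f,Df)\ge0,\qquad (\sigma f,Df)\ge c\delta^2 .$$
Conjugation by $\operatorname{diag}(\sigma)$ exchanges $J$ and $\Sigma$. It thus changes $D$ by $tQ'\otimes(\Sigma-J)$, which has norm at most $t\lambda_0$. It follows that $(\sigma f,D\sigma f)\ge-t\lambda_0$.

Take $f'=f+\alpha\sigma f$, with $\alpha=c\delta^2/(c\delta^2+t\lambda_0)\le1$. Then
$$(f',Df')\ge2\alpha c\delta^2-\alpha^2t\lambda_0\ge\alpha c\delta^2,\qquad (f',A^{-1}f')\le4 .$$
By Eq. (4), $\lambda_{(1)}-\lambda_{(0)}\ge\alpha c\delta^2/4$. This is at least a constant multiple of $\delta^4/(\delta^2+\gamma)$.

**A common connectome.** Write either pair as $(W^0,a^0)$ and $(W^1,a^1)$. In both pairs, $W^0$ is block-mean. Define
$$W_{bc}=Q_{bc}^{-1}\,W^0_{bc}\otimes W^1_{bc},$$
with $W_{bc}=0$ when $Q_{bc}=0$. This matrix is symmetric, nonnegative and equitable with quotient $Q$. It is irreducible, because its nonzero off-diagonal blocks are entrywise positive.

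The activity patterns $a^0\otimes\mathbf 1$ and $\mathbf 1\otimes a^1$ are both localized on $W$, with the original data and histograms. The original Perron vectors lift in the same way, so the two leading eigenvalues are unchanged.

On vectors that are constant in the first factor, $W$ acts as $W^1$. On the orthogonal complement it is block diagonal, with eigenvalues at most $\max_bw_b$. Its internal gap is therefore at least $\gamma$.

The second pair now proves the lower bound in (b), and the two pairs together prove the lower bound in (a). When $\gamma=\gamma_0$, all of these networks are block-mean. Together with Sec. 4.5, this proves the last assertion of Theorem 3. ∎

## References

[1] A. Raj, A. Kuceyeski and M. Weiner, A network diffusion model of disease progression in dementia, *Neuron* **73**, 1204 (2012).

[2] J. W. Wu et al., Neuronal activity enhances tau propagation and tau pathology in vivo, *Nat. Neurosci.* **19**, 1085 (2016).

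[3] C. G. Alexandersen, S. S. Kulkarni, J. T. Davis, S. N. Roemer-Cassiano, N. Franzmeier and D. S. Bassett, Activity-dependent epidemic spreading on multiscale brain networks predicts Alzheimer's disease progression, arXiv:2608.12647 (2026).

[4] S. Friedland and S. Karlin, Some inequalities for the spectral radius of non-negative matrices and applications, *Duke Math. J.* **42**, 459 (1975).

[5] C. A. León and F. Perron, Optimal Hoeffding bounds for discrete reversible Markov chains, *Ann. Appl. Probab.* **14**, 958 (2004).

[6] B. Jiang, Q. Sun and J. Fan, Bernstein's inequalities for general Markov chains, arXiv:1805.10721 (2018).

[7] A. Bizzotto, F. Ball and T. Britton, Bounds on $R_0$ and final epidemic size when the next-generation matrix $M$ is only partially known, arXiv:2602.23885 (2026).

[8] C. Stein, *Approximate Computation of Expectations* (Institute of Mathematical Statistics, 1986).

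[9] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics* (Interscience, 1966).

[10] C. G. Alexandersen and D. S. Bassett, Hysteresis and multistability in network spreading with neuronal activity feedback, arXiv:2608.26528 (2026).
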